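\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[round]{natbib}

\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cU}{\mathcal{U}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\title{A Short Convergence Proof for Communication-Efficient\\ Distributed Stochastic AUC Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Guo, Liu, Yuan, Shen, Liu and Yang for CoDA, a distributed algorithm for AUC maximization with a deep neural network. Existing analyses bound an objective gap or a duality gap in every stage. They therefore compare the iterates with a point that depends on future samples, and need auxiliary sequences to handle this dependence. We bound only the distance to the proximal point of the stage, which is fixed in advance. Expanding one square shows that a stage halves the mean squared distance, up to noise. The Moreau envelope turns this into linear convergence under the Polyak--\L ojasiewicz condition. The proof is self-contained and keeps the algorithm, the parameter schedule and the complexity bounds of the original theorem.
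\end{abstract}

\section{Introduction}

The area under the ROC curve (AUC) is a standard criterion for classifiers trained on imbalanced data. It is awkward to optimize on several machines, because its loss couples examples that may be stored apart. For the squared surrogate, a min-max reformulation removes the coupling \citep{ying}. On this basis \citet{guo} designed CoDA, in which $K$ machines take local primal-dual steps and occasionally average their variables. Under a $\mu$-Polyak--\L ojasiewicz (PL) condition, their main theorem gives accuracy $\epsilon$ with leading costs of $\widetilde O(1/(K\mu^2\epsilon))$ iterations and $\widetilde O(1/(\mu^{3/2}\epsilon^{1/2}))$ communication rounds.

However, the proof is long: it uses eight lemmas and three auxiliary sequences. Much of the length comes from bounding the objective gap of each stage. That gap involves the best dual response to the \emph{output} of the stage, which is correlated with all the samples drawn in the stage. Later analyses use the duality gap and meet the same difficulty (Table~\ref{tab}).

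\begin{table}[t]
\centering
\caption{Analyses of stagewise local primal-dual methods under the PL condition.}\label{tab}
\smallskip
\small
\begin{tabular}{llll}
\toprule
Analysis & Algorithm & Bounded in each stage & Auxiliary sequences\\
\midrule
\citet{guo} & CoDA & objective gap & yes\\
\citet{yuan} & CODA+ & duality gap & yes\\
\citet{vang} & cyclic variant & duality gap & yes\\
This paper & CoDA & distance to the proximal point & no\\
\bottomrule
\end{tabular}
\end{table}

In this paper we prove the theorem without estimating any function value inside a stage. Our contributions are as follows.
\begin{itemize}
\item We analyze a stage by a single recursion for the squared distance to its saddle point. One co-coercivity inequality handles the primal-dual coupling, the discretization error and the disagreement between machines together.
\item We link the stages through the Moreau envelope. Halving the squared distance is enough to obtain exactly the rate $c=\mu/(5L+\mu)$ for which the schedule of CoDA is tuned.
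\item We count the communication rounds by one geometric sum. This also replaces the additive term $K/\mu$ of the original bound by $1/\mu$.
\end{itemize}

\section{Related Work}

\paragraph{Stochastic AUC Maximization.} CoDA extends the single-machine method of \citet{liu}, which uses the proximal framework of \citet{rafique}. \citet{yuan} obtain bounds of the same form for CODA+, a variant without the dual restart. They use the duality-gap technique of \citet{yan}, and describe their analysis as more involved than that of CoDA. \citet{guofast} and \citet{vang} also work with the duality gap. From \citet{guo} we keep two elementary ideas, which we reprove: the scalar variables stay in a box, and the restart error is controlled by conditioning on the labels. The second goes back to \citet{liu}.

\paragraph{Communication Efficient Algorithms.} Following the average iterate, bounding the local deviations, and applying convexity at each local iterate are standard steps for local SGD \citep{stich,yu,khaled}. Distance recursions for local methods on strongly monotone problems appear in \citet{deng} and \citet{bez}. Co-coercivity is used for stochastic descent-ascent by \citet{loizou}, and with local updates by \citet{zhang}. Our Lemma~\ref{lem:step} is an argument of this kind.

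\paragraph{Nonconvex Optimization and the Moreau Envelope.} Proximal point methods with relative errors go back to \citet{rock}. We take the use of the Moreau envelope as a potential for stochastic weakly convex problems from \citet{davis}; \citet{sharma} use it for federated min-max problems. It is known that PL-type inequalities pass to the envelope \citep{lipong} and give linear convergence of the proximal point method \citep{liao}. None of these tools is ours. Our contribution is to combine them so that the gap estimates become unnecessary, even for the short stages of CoDA, which need not contract the dual error.

\section{Preliminaries and Notations}

Machine $k$ draws examples $\bz=(\bx,y)$, $y=\pm1$, from a distribution $\mathbb P_k$, and all draws are independent. Let $\mathbb P=\frac1K\sum_k\mathbb P_k$, $p=\mathbb P(y=1)\in(0,1)$, $q=p(1-p)$ and $\tilde p=\max(p,1-p)$. Write $h=h(\bw;\bx)$ for the score of the network and $\bv=(\bw,a,b)\in\R^{d+2}$. The goal is to minimize $\phi(\bv)=\max_{\alpha\in\R}f(\bv,\alpha)$, where $f=\frac1K\sum_kf_k$, $f_k=\E_{\bz\sim\mathbb P_k}F(\cdot\,;\bz)$ and
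\[
F(\bv,\alpha;\bz)=(1-p)\big[(h-a)^2-2(1+\alpha)h\big]\I_{[y=1]}
+p\big[(h-b)^2+2(1+\alpha)h\big]\I_{[y=-1]}-q\alpha^2 .
\]
Put $h_\pm(\bw)=\E_{\mathbb P}[h\mid y=\pm1]$ and $\alpha^*(\bv)=h_-(\bw)-h_+(\bw)$. Completing squares gives
\begin{equation}\label{eq:sq}
f(\bv,\alpha)=\phi(\bv)-q(\alpha-\alpha^*(\bv))^2,\qquad
\phi(\bv)=Q(\bw)+q(a-h_+(\bw))^2+q(b-h_-(\bw))^2,
\end{equation}
with $Q=q\,[\mathrm{Var}(h\mid y=1)+\mathrm{Var}(h\mid y=-1)+2\alpha^*+(\alpha^*)^2]$.

\paragraph{Notations.} We write $\bu=(\bv,\alpha)$, $\Delta(\bv)=\phi(\bv)-\inf\phi$, and
\begin{gather*}
g(\bu;\bz)=(\nabla_\bv F,-\nabla_\alpha F),\qquad g_k(\bu)=\E_{\bz\sim\mathbb P_k}\,g(\bu;\bz),\qquad \bar g=\tfrac1K\textstyle\sum_kg_k,\\
\cV=\R^d\times[0,1]^2,\qquad \cU=\cV\times\big[-\tfrac1p,\tfrac1{1-p}\big].
\end{gather*}

\begin{assumption}\label{ass}~\\
(i) The initial point $\bv_0=\mathbf 0$ satisfies $\Delta(\bv_0)\le\Delta_0$.\\
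(ii) For every $\bx$, the function $h(\cdot\,;\bx)$ is $L_h$-smooth, takes values in $[0,1]$, and has $\|\nabla h\|\le G_h$.\\
(iii) The PL condition $2\mu\Delta(\bv)\le\|\nabla\phi(\bv)\|^2$ holds, and $\nabla\phi$ is $L_1$-Lipschitz on $\cV$.\\
(iv) At least one of the following holds:\\
\hspace*{2em}(G) $\nabla\phi$ is $L_1$-Lipschitz on all of $\R^{d+2}$;\\
\hspace*{2em}(R) $\mathbb P_k(y=1)=p$ for every $k$, and $\alpha^*(\bv_0)=0$.
\end{assumption}

\noindent\textbf{Remark:} With (G), this is exactly Assumption~1 of \citet{guo}, so we add no hypothesis. The alternative (R) is what their estimate of the restarted dual variable uses implicitly. Its second part holds whenever the network with zero weights has constant output.

We cover (R) as well because the global hypotheses are very restrictive. Condition (G) forces $h_\pm$ to be constant (Appendix~\ref{app:stage}). Likewise, a global PL condition passes to the bounded function $Q$ and forces it to be constant, since by Ekeland's principle $Q$ has almost critical points with values near its supremum. (See \citealp{boumal}, on the rigidity of globally PL functions.) In case (R) our proof relies on neither fact. It uses the PL condition only at the proximal points of $\bv_0,\dots,\bv_{S-1}$, and to get $\mu\le L$ for the constant $L$ defined below.

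\section{Main Result and Theoretical Analysis}

We first recall CoDA. It starts from $(\bv_0,\alpha_0)=(\mathbf 0,0)$ and runs stages $s=1,\dots,S$, each in three steps.
\begin{enumerate}
\item Every machine starts at $\bu^k_0=(\bv_{s-1},\alpha_{s-1})$. For $t=0,\dots,T_s-1$ it draws $\bz_t^k$ and sets
\begin{equation}\label{eq:upd}
\bv_{t+1}^k=\frac{\bv_t^k-\eta_s\nabla_\bv F(\bu_t^k;\bz_t^k)+(\eta_s/\gamma)\bv_{s-1}}{1+\eta_s/\gamma},\qquad
\alpha_{t+1}^k=\alpha_t^k+\eta_s\nabla_\alpha F(\bu_t^k;\bz_t^k).
\end{equation}
The first formula is the proximal gradient step for the regularizer $\frac1{2\gamma}\|\bv-\bv_{s-1}\|^2$. If $I_s$ divides $t+1$, the $\bu_{t+1}^k$ are then replaced by their average.
\item The output is $\bv_s=\frac1{T_s}\sum_{t=1}^{T_s}\bar\bv_t$, where $\bar\bu_t=(\bar\bv_t,\bar\alpha_t)=\frac1K\sum_k\bu_t^k$.
\item Every machine draws $m_s$ examples and computes, at $\bw_s$, the mean score of the negative ones minus the mean score of the positive ones. The average of these $K$ numbers is $\alpha_s$. We read an empty mean as $0$.
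\end{enumerate}

As in \citet{guo}, let $L=\max(L_1,L_2)$, their $L_\bv$. Here $L_2$ is any Lipschitz constant of $\nabla_\bv F$ with respect to $\bv$ that is valid on $\cU$ for all $\bz$. The other constants are
\begin{gather*}
M=\max(1,G_h^2),\qquad \ell=4\Big(L+\frac{G_h^2}{q}\Big),\qquad B^2=\Big(4+\frac2{1-\tilde p}\Big)^2G_h^2+8,\\
H=6\ell,\qquad\sigma_\bv=\sigma_\alpha=B,\qquad R=\frac{6HB^2+12(\sigma_\bv^2+\sigma_\alpha^2)}5 .
\end{gather*}

\begin{theorem}\label{thm}
Suppose Assumption~\ref{ass} holds. Let $\gamma=\frac1{2L}$, $c=\frac{\mu}{5L+\mu}$, $0<\eta_0K\le\frac1{2\ell}$, $C\ge0$, and
\begin{gather*}
\eta_s=\eta_0Ke^{-(s-1)c},\qquad T_s=\frac{8M}{L\eta_s},\qquad I_s=\max\Big(1,\frac1{\sqrt{K\eta_s}}\Big),\\
m_s=\max\Big(\frac{1+C}{\eta_{s+1}^2T_{s+1}q^2},\ \frac{\log K}{\log(1/\tilde p)}\Big),
\end{gather*}
with $T_s,I_s,m_s$ rounded up. Then $\E\Delta(\bv_S)\le\epsilon$ whenever
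\begin{equation}\label{eq:S}
S\ge\frac{5L+\mu}{\mu}\max\Big\{\log\frac{2\Delta_0}\epsilon,\ \log S+\log\frac{2\eta_0R}\epsilon\Big\}.
\end{equation}
For $\epsilon\le\Delta_0$ (otherwise $\bv_0$ suffices) and the least such $S$, the numbers of iterations and of communication rounds are, respectively,
\[
\widetilde O\Big(\max\Big(\frac{\Delta_0}{\mu\epsilon\eta_0K},\frac{L}{\mu^2K\epsilon}\Big)\Big)
\quad\text{and}\quad
\widetilde O\Big(\frac1\mu+\max\Big(\frac{\Delta_0^{1/2}}{\mu(\eta_0\epsilon)^{1/2}},\frac{L^{1/2}}{\mu^{3/2}\epsilon^{1/2}}\Big)\Big).
\]
As in the original statement, $\widetilde O$ hides logarithms and the constants $G_h,H,B$.
\end{theorem}

Two remarks relate this to Theorem~1 of \citet{guo}.
\begin{itemize}
\item The schedule, condition \eqref{eq:S} and the iteration bound are theirs. They fix one particular $C>0$, and their communication bound has $K/\mu$ in place of $1/\mu$.
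\item Their statement asks for $\eta_s\le O(1)$ and for suitable constants $H,B,\sigma_\bv,\sigma_\alpha$. Our explicit choices differ numerically from those in their lemmas. Our $B,\sigma_\bv,\sigma_\alpha$ are no larger, and our $H$ is at most eight times as large. Our cap $1/(2\ell)$ on the step size depends, like theirs, only on $L$, $G_h$ and $p$.
\end{itemize}

\subsection{Analysis}

The hypotheses of Theorem~\ref{thm} are in force from now on, and all proofs are in the appendix. The first lemma collects what we need about $F$. Its last inequality says that $g_k$ is co-coercive up to a defect in the primal variable, which the regularizer will absorb.

\begin{lemma}\label{lem:prop}
A finite $L_2$ exists, and $L\ge1$. All iterates lie in $\cU$, and $\|g(\bu;\bz)\|\le B$ on $\cU$. For $\bu,\bu'\in\cU$ and $\delta=g_k(\bu)-g_k(\bu')$,
\begin{equation}\label{eq:coco}
2\langle\delta,\bu-\bu'\rangle\ge\tfrac1\ell\|\delta\|^2-\tfrac52L\|\bv-\bv'\|^2 .
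\end{equation}
\end{lemma}

We measure progress by the Moreau envelope $\Phi(\bv)=\min_{\bv'\in\R^{d+2}}\{\Delta(\bv')+L\|\bv'-\bv\|^2\}$. The minimizer $\hat\bv$ is the \emph{proximal point} of $\bv$.

\begin{lemma}\label{lem:env}
For $\bv\in\cV$ the proximal point is unique, lies in $\cV$, and satisfies $\nabla\phi(\hat\bv)=2L(\bv-\hat\bv)$. Moreover $\mu\le L$, and
\[
c\,\Phi(\bv)\le\tfrac L2\|\bv-\hat\bv\|^2,\qquad \Phi(\bv)\le\Delta(\bv)\le\tfrac32\Phi(\bv).
\]
\end{lemma}

The key lemma says that a stage halves the squared distance to the proximal point, up to noise.

\begin{lemma}[One stage]\label{lem:stage}
Let $\hat\bv$ be the proximal point of $\bv_{s-1}$, and let $\nu=2\ell B^2+6$. Then
\[
L\,\E\big[\|\bv_s-\hat\bv\|^2\,\big|\,\bv_{s-1}\big]\le\frac L2\|\bv_{s-1}-\hat\bv\|^2+\frac{\nu\eta_s}K .
\]
\end{lemma}

It follows by summing the next estimate over the stage. Within a stage we drop the index $s$ from $\eta,T,I$. We write $\tilde g_t=\frac1K\sum_kg(\bu_t^k;\bz_t^k)$, and $\E_t$ for the expectation given everything drawn before the $\bz_t^k$.

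\begin{lemma}[One step]\label{lem:step}
For any $\hat\bu=(\hat\bv,\hat\alpha)\in\cU$ that is determined before the $\bz_t^k$ are drawn,
\[
\E_t\big\|\bar\bu_t-\hat\bu-\eta(\tilde g_t-\bar g(\hat\bu))\big\|^2\le\|\bar\bu_t-\hat\bu\|^2+\tfrac52L\eta\|\bar\bv_t-\hat\bv\|^2+\frac{3\ell B^2\eta^2}K .
\]
\end{lemma}

The sum leaves the initial dual error, which the last lemma controls.

\begin{lemma}[Dual restart]\label{lem:dual}
In case (R), $\E[(\alpha_s-\alpha^*(\bv_s))^2\mid\bv_s]\le\eta_{s+1}^2T_{s+1}/K$ for all $s\ge0$.
\end{lemma}

\section{Conclusion}

The guarantee for CoDA follows from two facts. A stage halves the mean squared distance to its proximal point, up to an error of order $\eta_s/K$. Under the PL condition, any step with this property contracts the Moreau envelope, up to the same error. The second fact does not depend on the inner solver, so another solver can be analyzed by proving the analogue of Lemma~\ref{lem:stage} alone.

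\appendix

\section{Proof of Theorem~\ref{thm}}

Let $\hat\bv$ be the proximal point of $\bv_{s-1}$. By definition $\Phi(\bv_s)\le\Delta(\hat\bv)+L\|\bv_s-\hat\bv\|^2$, with equality when $\bv_s$ is replaced by $\bv_{s-1}$. Lemmas~\ref{lem:stage} and~\ref{lem:env} therefore give
\[
\E[\Phi(\bv_s)\mid\bv_{s-1}]\le\Phi(\bv_{s-1})-\frac L2\|\bv_{s-1}-\hat\bv\|^2+\frac{\nu\eta_s}K
\le e^{-c}\,\Phi(\bv_{s-1})+\nu\eta_0e^{-(s-1)c}.
\]
So $e^{cs}\,\E\Phi(\bv_s)$ grows by at most $e^c\nu\eta_0$ in each stage. Since $c\le\frac16$ and $B^2\ge8$, we have $e^c\nu\le\frac65\nu\le\frac R3$. By Lemma~\ref{lem:env} and \eqref{eq:S},
\[
\E\Delta(\bv_S)\le\frac32e^{-cS}\Big(\Delta_0+\frac{\eta_0RS}3\Big)\le\frac32\Big(\frac\epsilon2+\frac\epsilon6\Big)=\epsilon .
\]

It remains to count. The least $S\ge1$ satisfying \eqref{eq:S} has
\begin{equation}\label{eq:least}
e^{c(S-1)}\le\tfrac2\epsilon\max(\Delta_0,\eta_0RS).
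\end{equation}
Taking logarithms and using $\log S\le cS/2+\log(2/c)$ gives $S=\widetilde O(L/\mu)$. After rounding we have $T_s\le16M/(L\eta_s)$ and $1/I_s\le\sqrt{K\eta_s}$. Since $cL\ge\mu/6$, summing the geometric series yields
\[
\sum_{s=1}^ST_s\le\frac{96Me^{cS}}{\mu\eta_0K},\qquad
\sum_{s=1}^S\frac{T_s}{I_s}\le\frac{192Me^{cS/2}}{\mu\sqrt{\eta_0}} .
\]
Substituting \eqref{eq:least} gives the two maxima in the theorem. Computing the $\bv_s$ and $\alpha_s$ takes $2S$ further rounds, which is $\widetilde O(1/\mu)$ because $L\le H$. \hfill$\Box$

\section{Proof of Lemma~\ref{lem:prop}}

In the coordinates $(\bw,a,b,\alpha)$,
\[
g(\bu;\bz)=\begin{cases}
\big(2(1-p)(h-a-1-\alpha)\nabla h,\ \ 2(1-p)(a-h),\ \ 0,\ \ 2q(\alpha+\frac hp)\big),&y=1,\\[3pt]
\big(2p(h-b+1+\alpha)\nabla h,\ \ 0,\ \ 2p(b-h),\ \ 2q(\alpha-\frac h{1-p})\big),&y=-1.
\end{cases}
\]
On $\cU$ each entry is a product of bounded Lipschitz functions, so $L_2$ exists. The two middle entries show that $L_2\ge2\tilde p\ge1$. The three nonzero entries have norms at most $2(2+|\alpha|)G_h$, $2$ and $2$, so $\|g\|\le B$.

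A step $-\eta g$ with $\eta\le\frac12$ moves $a$ or $b$ part of the way to $h$, and moves $\alpha$ part of the way to $-h/p$ or $h/(1-p)$. Hence it preserves $\cU$. The other operations of CoDA take convex combinations or reset $\alpha$ to a point of $[-1,1]$. So all iterates lie in $\cU$.

Let $X=\|\bv-\bv'\|$ and $Y=|\alpha-\alpha'|$. On $\cU$ the function $f_k+\frac L2\|\bv\|^2+q\alpha^2$ is convex in $\bv$ and affine in $\alpha$. Its field $(\nabla_\bv,-\nabla_\alpha)$ is therefore monotone, which means
\[
\langle\delta,\bu-\bu'\rangle\ge-LX^2+2qY^2 .
\]
The formula for $g$, together with $L\ge1\ge4q$, gives
\begin{align*}
\|\delta\|^2&\le(LX+2G_hY)^2+(2G_hX+2qY)^2\\
&\le(2L^2+8G_h^2)X^2+8(G_h^2+q^2)Y^2\le\ell\big(\tfrac L2X^2+4qY^2\big).
\end{align*}
These two bounds imply \eqref{eq:coco}. \hfill$\Box$

\section{Proof of Lemma~\ref{lem:env}}

A minimizer $\hat\bv$ exists because $\Delta$ is continuous and nonnegative, and stationarity gives $\nabla\phi(\hat\bv)=2L(\bv-\hat\bv)$. By \eqref{eq:sq}, the $a$-coordinate of this identity is $q(\hat a-h_+(\hat\bw))=L(a-\hat a)$. So $\hat a$ lies between $a$ and $h_+(\hat\bw)$, and similarly for $\hat b$. Thus $\hat\bv\in\cV$. It is unique because the minimized function is strongly convex on $\cV$.

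By \eqref{eq:sq} and $2q\le L$, a step $-\nabla\phi/L$ preserves $\cV$. It decreases $\phi$ by at least $\|\nabla\phi\|^2/(2L)$, so
\begin{equation}\label{eq:grad}
\|\nabla\phi\|^2\le2L\Delta\quad\text{on }\cV .
\end{equation}
As $\phi$ is not constant on $\cV$, comparison with the PL condition gives $\mu\le L$.

Let $r=\|\bv-\hat\bv\|$, so that $\|\nabla\phi(\hat\bv)\|=2Lr$. The PL condition at $\hat\bv$ gives
\[
\Phi(\bv)=\Delta(\hat\bv)+Lr^2\le\Big(\frac{4L}\mu+2\Big)\frac{Lr^2}2\le\Big(\frac{5L}\mu+1\Big)\frac{Lr^2}2=\frac{Lr^2}{2c}.
\]
By \eqref{eq:grad}, $Lr^2\le\frac12\Delta(\hat\bv)$. Smoothness then gives $\Delta(\bv)\le\Delta(\hat\bv)+\frac52Lr^2\le\frac32\Phi(\bv)$. Finally, taking $\bv'=\bv$ in the definition shows $\Phi(\bv)\le\Delta(\bv)$. \hfill$\Box$

\section{Proof of Lemma~\ref{lem:stage}}\label{app:stage}

All expectations are conditional on $\bv_{s-1}$.

\emph{Case (R).} Take $\hat\bu=(\hat\bv,\hat\alpha)\in\cU$ with $\hat\alpha=\alpha^*(\hat\bv)$. By \eqref{eq:sq} and Lemma~\ref{lem:env}, $\bar g(\hat\bu)=(\nabla\phi(\hat\bv),0)=(2L(\bv_{s-1}-\hat\bv),0)$. Communication does not change $\bar\bu_{t+1}$, so averaging \eqref{eq:upd} over the machines gives
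\begin{equation}\label{eq:id}
\bar\bu_t-\hat\bu-\eta(\tilde g_t-\bar g(\hat\bu))=\big((1+2L\eta)(\bar\bv_{t+1}-\hat\bv),\ \bar\alpha_{t+1}-\hat\alpha\big).
\end{equation}
Put $V_t=\E\|\bar\bv_t-\hat\bv\|^2$ and $A_t=\E(\bar\alpha_t-\hat\alpha)^2$. By Lemma~\ref{lem:step},
\begin{equation}\label{eq:rec}
(1+4L\eta)V_{t+1}+A_{t+1}\le\big(1+\tfrac52L\eta\big)V_t+A_t+\frac{3\ell B^2\eta^2}K .
\end{equation}
The map $\alpha^*$ is $2G_h$-Lipschitz. Hence $(x+x')^2\le\frac98x^2+9x'^2$ and Lemma~\ref{lem:dual} give $A_0\le\frac92G_h^2V_0+9\eta^2T/K$. Summing \eqref{eq:rec} over $0\le t<T$ and using $L\eta\le\frac18$, we get
\[
\frac32L\eta\sum_{t=1}^TV_t\le\frac32V_0+A_0+\frac{3\ell B^2\eta^2T}K\le6MV_0+\frac{3\nu\eta^2T}{2K}.
\]
Divide by $\frac32\eta T$ and use $\eta T\ge8M/L$. The lemma follows, because $\E\|\bv_s-\hat\bv\|^2\le\frac1T\sum_{t=1}^TV_t$ by convexity.

\emph{Case (G).} By \eqref{eq:sq}, $\nabla_\bw\phi$ is affine in $a$ with slope $-2q\nabla h_+(\bw)$. It is Lipschitz in $\bw$ uniformly over $a\in\R$, so letting $a\to\infty$ shows that $\nabla h_+$ is constant. Being affine and bounded, $h_+$ is constant, and likewise $h_-$. Hence $\nabla_\bv f(\hat\bv,\alpha)=\nabla\phi(\hat\bv)$ for every $\alpha$, and the primal part of \eqref{eq:id} holds for every choice of $\hat\alpha$. At step $t$, apply Lemma~\ref{lem:step} with $\hat\bu=(\hat\bv,\bar\alpha_t)$ and drop the dual part of its left side. This gives \eqref{eq:rec} without the terms $A_t$ and $A_{t+1}$, and the same summation finishes the proof. \hfill$\Box$

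\section{Proof of Lemma~\ref{lem:step}}

Let $\bd_k=\bu_t^k-\bar\bu_t$ and $D_t^2=\frac1K\sum_k\|\bd_k\|^2$. The update \eqref{eq:upd} subtracts $\eta(g(\bu_t^k;\bz_t^k)-\tilde g_t)$ from $\bd_k$ and then shrinks its primal part. The subtracted vectors have mean square at most $\eta^2B^2$ over $k$, so $D_{t+1}\le D_t+\eta B$. Since $D_t=0$ whenever $I$ divides $t$,
\[
D_t^2\le(I-1)^2\eta^2B^2\le\eta B^2/K .
\]

Let $\be=\bar\bu_t-\hat\bu$ and $\delta_k=g_k(\bu_t^k)-g_k(\hat\bu)$. The vector on the left side of the lemma has conditional mean $\frac1K\sum_k(\be-\eta\delta_k)$. Its conditional variance is at most $\eta^2B^2/K$, because the machines sample independently. By convexity, the left side is at most $\frac1K\sum_k\|\be-\eta\delta_k\|^2+\eta^2B^2/K$. Now \eqref{eq:coco} and $\eta\le\frac1{2\ell}$ give
\begin{align*}
\|\be-\eta\delta_k\|^2
&=\|\be\|^2-2\eta\langle\delta_k,\bu_t^k-\hat\bu\rangle+2\eta\langle\delta_k,\bd_k\rangle+\eta^2\|\delta_k\|^2\\
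&\le\|\be\|^2+\tfrac52L\eta\|\bv_t^k-\hat\bv\|^2+\eta\big(2\langle\delta_k,\bd_k\rangle-\tfrac1{2\ell}\|\delta_k\|^2\big)\\
&\le\|\be\|^2+\tfrac52L\eta\|\bv_t^k-\hat\bv\|^2+2\ell\eta\|\bd_k\|^2 .
\end{align*}
Average over $k$ and use $\frac1K\sum_k\|\bv_t^k-\hat\bv\|^2\le\|\bar\bv_t-\hat\bv\|^2+D_t^2$. The error terms total at most $(\frac52L+2\ell+1)\eta^2B^2/K\le3\ell B^2\eta^2/K$. \hfill$\Box$

\section{Proof of Lemma~\ref{lem:dual}}

For $s=0$ the error is zero by (R). Let $s\ge1$, condition on $\bv_s$, and write $m=m_s$. Fix a class, of probability $\pi\in\{p,1-p\}$. Let $\xi_k$ be the empirical mean score of this class on machine $k$, minus its true mean score under $\mathbb P_k$. The number $N$ of examples of this class in a minibatch is binomial with parameters $m$ and $\pi$. Since $\frac1{j+1}\binom mj=\frac1{m+1}\binom{m+1}{j+1}$,
\[
\beta:=\E\frac1{N+1}\le\frac1{m\pi}.
\]
Given a value $N\ge1$, the error $\xi_k$ has mean zero and variance at most $\frac1{4N}\le\frac1{N+1}$. Given $N=0$, we have $|\xi_k|\le1$. Hence $\E\xi_k^2\le\beta$ and $|\E\xi_k|\le\Pr(N=0)\le\min(\beta,1/K)$, where we used $\tilde p^{\,m}\le1/K$. By independence,
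\[
\E\Big(\frac1K\sum_k\xi_k\Big)^2\le\frac\beta K+\Pr(N=0)^2\le\frac{2}{Km\pi}.
\]
By (R), $h_\pm$ are the averages of the machines' true class means. So $\alpha_s-\alpha^*(\bv_s)$ is the difference of the averages $\frac1K\sum_k\xi_k$ for the two classes. Its second moment is at most
\[
\frac4{Km}\Big(\frac1p+\frac1{1-p}\Big)=\frac4{Kmq}\le\frac{4q\,\eta_{s+1}^2T_{s+1}}K\le\frac{\eta_{s+1}^2T_{s+1}}K. \tag*{$\Box$}
\]

\end{document}
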